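\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{float}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\usepackage{algorithm,algpseudocode}
\usepackage[linkcolor=blue,colorlinks=true]{hyperref}

\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\theoremstyle{definition}
\newtheorem{asm}[dfn]{Assumption}
\newtheorem{rem}[dfn]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Exact Optimal Linear Rates of Projection Algorithms for Quasi-Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Several projection algorithms, with and without inertia, converge linearly for quasi-variational inequalities with a strongly monotone and Lipschitz continuous operator. In this paper, we determine exactly the best linear rate per projection that a deterministic algorithm can guarantee in an infinite-dimensional Hilbert space. Our upper and lower bounds for the error after $k$ projections differ by a factor of two, for every $k$ and up to the sharp threshold for unique solvability. For gradient operators, we also determine the exact optimal rate of algorithms that use one evaluation and one projection per iteration. An inertial type algorithm comes arbitrarily close to this rate, and attains it in an explicit range of the parameters.
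\end{abstract}

\section{Introduction}
Let $H$ be a real Hilbert space, let $\A:H\to H$ be an operator, and let $K:H\rightrightarrows H$ have nonempty, closed and convex values. We study the \textit{Quasi-Variational Inequality} (QVI), which asks for a point $x_*\in K(x_*)$ with
\begin{equation}\label{QVI}
\ip{\A(x_*)}{x-x_*}\ge0\quad\text{for all }x\in K(x_*).
\end{equation}
A constant map $K$ gives the classical variational inequality. Throughout, $\A$ is $\mu$-strongly monotone and $L$-Lipschitz continuous, and
\begin{equation}\label{lam}
\|P_{K(x)}(z)-P_{K(y)}(z)\|\le\lambda\|x-y\|\quad\text{for all }x,y,z\in H.
\end{equation}

\noindent
Most algorithms for \eqref{QVI} are built on the gradient projection step
\begin{equation}\label{GP}
x_{k+1}=P_{K(x_k)}(x_k-\gamma\A(x_k)).
\end{equation}
Extragradient, relaxed and inertial variants appear in \cite{AJM}, \cite{MJN} and \cite{SGS}, respectively. Yao, Jolaoso and Shehu \cite{YJS} considered the inertial scheme
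\begin{equation}\label{YJS}
\left\{\begin{array}{l}
y_{k-1}=z_k+\frac{1-2\theta_{k-1}}{\theta_{k-1}}(z_k-z_{k-1}),\\[1mm]
x_k=P_{K(y_{k-1})}(y_{k-1}-\gamma\A(y_{k-1})),\\[1mm]
z_{k+1}=(1-\theta_k)z_k+\theta_kx_k,
\end{array}\right.
\end{equation}
with $\theta_k$ in a compact subinterval of $(0,1)$. Their main result \cite[Theorem 3.3]{YJS} is that \eqref{YJS} converges linearly whenever
\begin{equation}\label{beta}
\beta:=\lambda+\sqrt{1-2\mu\gamma+\gamma^2L^2}<1 .
\end{equation}
Such a $\gamma$ exists only under the condition $\lambda<1-\sqrt{1-\mu^2/L^2}$ of Noor and Oettli \cite{NO}. The stochastic methods of \cite{AJ} use a condition of the same form.\\

\noindent
Nesterov and Scrimali \cite{NS} showed that $\lambda<\mu/L$ is enough for unique solvability. Their two-level scheme solves a variational inequality approximately at each outer step. With $\Delta=\mu/L-\lambda$, it halves its error bound after $O(\Delta^{-1}\log(2/\Delta))$ projections. For gradient operators and moving sets $K(x)=c(x)+K$, Wachsmuth \cite{W} weakened the condition for unique solvability to $\lambda<2\sqrt{\mu L}/(L+\mu)$, and he proved that neither threshold can be improved. Other linearly convergent methods for moving sets use the inverse of $I-c$ \cite{ACL} or variational inequality subproblems \cite{JSS}.\\

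\noindent
These convergence results are upper bounds for particular algorithms. In unconstrained strongly convex minimization, the optimal rate is known exactly. It equals $1-\sqrt{\mu/L}$, by the triple momentum method \cite{VFL} and the lower bound of Drori and Taylor \cite{DT}. We are not aware of an exact result of this kind for QVI \eqref{QVI}.\\

\noindent
{\bf Our Contributions.} Put $\lambda_*=\mu/L$ for general operators and $\lambda_*=2\sqrt{\mu L}/(L+\mu)$ for gradient operators. For $0<\lambda<\lambda_*<1$, define $\rho_*>0$ by
\begin{equation}\label{rho}
\rho_*^2:=\min_{0\le\omega<1,\ b\ge0}\ \frac{1-2\lambda_*b+b^2+\frac{1+\omega}{1-\omega}\lambda^2}{1+2\lambda_*\omega b+\omega^2b^2}.
\end{equation}
\begin{itemize}
\item For the operators of \cite{YJS,NS}, the smallest relative error that a deterministic method can guarantee with $k$ projections lies between $\rho_*^k$ and $2\rho_*^k$ (Theorem \ref{th2}). Thus $\rho_*$ is the exact optimal rate, and no form of inertia or adaptivity improves on it.
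\item An explicit algorithm secures any prescribed fraction below one of the optimal gain $1-\rho_*^2$. Its number of evaluations of $\A$ per projection depends on this fraction only, and not on $\mu$, $L$, $\lambda$ or $k$ (Theorem \ref{th1}).
\item For gradient operators, we find the exact optimal rate of methods which, like \eqref{YJS}, use one evaluation and one projection per iteration. It is given by matrix inequalities of order at most three, and it equals $\rho_*$ when $\lambda\ge\frac34\lambda_*$ (Theorems \ref{th3} and \ref{th4}).
\end{itemize}

\noindent
\textbf{Outline.} Section \ref{sec:pre} collects the tools and specifies the methods to which the lower bounds apply. Section \ref{sec:main} presents two algorithms, their rates and the matching lower bounds. Section \ref{sec:num} evaluates the optimal rate for some sample constants, and Section \ref{sec:end} lists what remains open.

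\section{Preliminaries}\label{sec:pre}

\begin{dfn}
Let $0<\mu<L$.
\begin{itemize}
\item In the \emph{general case}, $\A$ is any operator such that, for all $x,y\in H$,
\[
\ip{\A(x)-\A(y)}{x-y}\ge\mu\|x-y\|^2,\qquad\|\A(x)-\A(y)\|\le L\|x-y\|.
\]
Here we set $\lambda_*:=\mu/L$ and $L_*:=L$.
\item In the \emph{gradient case}, we require in addition that $\A=\nabla f$ for some $f:H\to\R$. Here we set $\lambda_*:=2\sqrt{\mu L}/(L+\mu)$ and $L_*:=\sqrt{\mu L}$.
\end{itemize}
\end{dfn}

\noindent
We write $N_C(u)$ for the normal cone of a closed convex set $C$ at $u\in C$. The map $N_C$ is monotone, and $u=P_C(z)$ exactly when $z-u\in N_C(u)$. So $x_*$ solves \eqref{QVI} exactly when $-\A(x_*)\in N_{K(x_*)}(x_*)$. For any $\gamma>0$, this is equivalent to $x_*=P_{K(x_*)}(x_*-\gamma\A(x_*))$.

Our first lemma takes the place of the triangle inequality that leads to \eqref{beta}.

\begin{lem}\label{lem:proj}
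Let \eqref{lam} hold and let $x,x'\in H$.
\begin{itemize}
\item[(i)] If $n\in N_{K(x)}(u)$ and $n'\in N_{K(x')}(u')$, then
\[
\ip{n-n'}{u-u'}\ge-\lambda\|x-x'\|\,\|n-n'\|.
\]
\item[(ii)] For $\omega\in[0,1)$, the map $R_\omega(x,z):=(1+\omega)P_{K(x)}(z)-\omega z$ satisfies
\[
\|R_\omega(x,z)-R_\omega(x',z')\|^2\le\|z-z'\|^2+\frac{1+\omega}{1-\omega}\lambda^2\|x-x'\|^2 .
\]
\end{itemize}
\end{lem}

\begin{proof}
Put $\delta=\lambda\|x-x'\|$.

(i) For $t>0$, let $w=P_{K(x')}(u+tn)$. Since $u=P_{K(x)}(u+tn)$, we have $\|w-u\|\le\delta$. Also $n+(u-w)/t\in N_{K(x')}(w)$, so monotonicity gives
\begin{align*}
0&\le\ip{n-n'+(u-w)/t}{w-u'}\\
&\le\ip{n-n'}{u-u'}+\delta\|n-n'\|+\delta(\delta+\|u-u'\|)/t .
\end{align*}
Now let $t\to\infty$.

(ii) Put $e=P_{K(x)}(z)-P_{K(x')}(z')$ and $n=z-z'-e$. By (i), $\ip ne\ge-\delta\|n\|$. The difference of the two values of $R_\omega$ is $e-\omega n$, and
\[
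\|e-\omega n\|^2-\|e+n\|^2\le2(1+\omega)\delta\|n\|-(1-\omega^2)\|n\|^2\le\frac{1+\omega}{1-\omega}\delta^2 .\qedhere
\]
\end{proof}

\noindent
The next lemma is known. It is the ``weighted off-by-one'' inequality of \cite{LRP}, which also underlies \cite{VFL}.

\begin{lem}\label{lem:ZF}
In the gradient case, fix any $x_*\in H$ and put
\[
g(y):=\A(y)-\A(x_*)-\mu(y-x_*),\qquad u(y):=(L-\mu)(y-x_*)-g(y).
\]
There is a function $B:H\to[0,\infty)$ such that, for all $y,y'\in H$ and $\theta\in[0,1]$,
\[
B(y)-\theta B(y')\le\ip{g(y)}{u(y)-\theta u(y')}.
\]
\end{lem}

\begin{proof}
Let $\ell=L-\mu$ and $h(y)=f(y)-f(x_*)-\ip{\A(x_*)}{y-x_*}-\frac\mu2\|y-x_*\|^2$. Then $\nabla h=g$ and $0\le\ip{g(v)-g(w)}{v-w}\le\ell\|v-w\|^2$ for all $v,w$. Every such function satisfies
\[
h(v)\ge h(w)+\ip{g(w)}{v-w}+\tfrac1{2\ell}\|g(v)-g(w)\|^2;
\]
see \cite[Theorem 2.1.5]{N} and, for Hilbert spaces, \cite[Theorem 18.15]{BC}. Put $B=\ell h-\frac12\|g\|^2$. The choices $(v,w)=(y,x_*)$, $(x_*,y)$ and $(y',y)$ give, in turn,
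\[
B(y)\ge0,\quad B(y)\le\ip{g(y)}{u(y)},\quad B(y)-B(y')\le\ip{g(y)}{u(y)-u(y')}.
\]
Add the last two inequalities with weights $1-\theta$ and $\theta$.
\end{proof}

\noindent
To treat the two cases together, define
\[
\Phi(e,a):=\frac{2}{L_*}\ip ea-\lambda_*\Big(\|e\|^2+\frac{\|a\|^2}{L_*^2}\Big).
\]
Then
\begin{equation}\label{sector}
\Phi(x-y,\A(x)-\A(y))\ge0\quad\text{for all }x,y\in H.
\end{equation}
In the general case this is immediate from the definition. In the gradient case,
\begin{equation}\label{PhiG}
\Phi(e,a)=\frac{\lambda_*}{\mu L}\ip{a-\mu e}{Le-a},
\end{equation}
and \eqref{sector} follows from Lemma \ref{lem:ZF} with $\theta=0$. We can now recover the solvability results of \cite{NS,W}, without assuming a moving set.

\begin{lem}\label{lem:ex}
Let \eqref{lam} hold with $\lambda<\lambda_*$. Then $x\mapsto P_{K(x)}(x-\frac{\lambda_*}{L_*}\A(x))$ is a contraction with factor $q:=\sqrt{1-\lambda_*^2+\lambda^2}$. In particular, QVI \eqref{QVI} has exactly one solution $x_*$.
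\end{lem}

\begin{proof}
We have $\|e-\frac{\lambda_*}{L_*}a\|^2=(1-\lambda_*^2)\|e\|^2-\lambda_*\Phi(e,a)$. Apply \eqref{sector}, Lemma \ref{lem:proj}(ii) with $\omega=0$, and Banach's fixed point theorem.
\end{proof}

\noindent
We next describe the minimizer in \eqref{rho}. It supplies both the parameters of the algorithms and the data of a worst-case problem.

\begin{lem}\label{lem:rate}
Let $0<\lambda<\lambda_*<1$. The minimum $r_*:=\rho_*^2$ in \eqref{rho} is attained at a point $(\omega,b)$ with $0<\omega<1$ and $0<\omega b<1$, and the following hold.
\begin{itemize}
\item[(i)] $\displaystyle\lambda_*=\frac{1-r_*\omega^2}{\sqrt{(1+r_*\omega)(1+r_*\omega^3)}}$ and $\displaystyle\lambda=\frac{\rho_*(1-\omega)\sqrt{1+\omega}}{\sqrt{1+r_*\omega^3}}$.
\item[(ii)] With $\gamma_*:=b/L_*$, $\sigma:=\omega\gamma_*$ and $\Lambda:=\frac{1+\omega}{1-\omega}\lambda^2$, we have for all $e,a\in H$
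\[
r_*\|e+\sigma a\|^2-\|e-\gamma_*a\|^2-\Lambda\|e\|^2=b(1+r_*\omega)\,\Phi(e,a).
\]
\item[(iii)] $1-(\lambda_*-\lambda)\le\rho_*\le1-\frac45(\lambda_*-\lambda)$, and $\rho_*<q$.
\end{itemize}
\end{lem}

\begin{proof}
The quotient in \eqref{rho} equals $q^2<1$ at $(0,\lambda_*)$, and it is at least $((1-b)^2+\frac{1+\omega}{1-\omega}\lambda^2)/(1+b)^2$. Hence its sublevel set at height $q^2$ is compact, and the minimum is attained and lies in $(0,1)$. Write $r=r_*$ and $\rho=\rho_*$. The function
\[
F(\omega,b)=(1-r\omega^2)b^2-2\lambda_*(1+r\omega)b+1-r+\tfrac{1+\omega}{1-\omega}\lambda^2
\]
is nonnegative and vanishes at every minimizer. Minimizing in $b$, we find that at such a point
\begin{equation}\label{stat}
1-r+\Lambda=b^2(1-r\omega^2)=\lambda_*b(1+r\omega),\qquad b>0.
\end{equation}
Expanding the squares and using \eqref{stat} gives (ii).

Next, $\frac12\partial_\omega F=\lambda^2(1-\omega)^{-2}-rb(\lambda_*+\omega b)$. If $\omega=0$, then $b=\lambda_*$ and $r=q^2$, and this derivative equals $(1-\lambda_*^2)(\lambda^2-\lambda_*^2)<0$, which is impossible. So $\omega>0$, $\rho<q$ and $\partial_\omega F=0$. By \eqref{stat}, $\lambda_*+\omega b=b(1+\omega)/(1+r\omega)$, and therefore
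\begin{equation}\label{stat2}
\lambda^2=\frac{rb^2(1-\omega)^2(1+\omega)}{1+r\omega}.
\end{equation}
Insert this into the first equality of \eqref{stat} and use the identity
\[
(1-r\omega^2)(1+r\omega)-r(1-\omega^2)(1+\omega)=(1-r)(1+r\omega^3).
\]
The result is $b^2=(1+r\omega)/(1+r\omega^3)$. Thus $\omega b<1$, and (i) follows from \eqref{stat} and \eqref{stat2}.

For (iii), put $M=\sqrt{(1+r\omega)(1+r\omega^3)}$ and $\Delta=\lambda_*-\lambda$. By (i),
\[
M\Delta=1-r\omega^2-\rho(1-\omega)\sqrt{(1+\omega)(1+r\omega)} .
\]
By the Cauchy--Schwarz inequality, the last root is at least $1+\rho\omega$, and $M\ge1+\rho^2\omega^2$. Hence
\[
\Delta\le\frac{1+\rho\omega}{1+\rho^2\omega^2}(1-\rho)\le\frac54(1-\rho).
\]
Bounding both roots from above by arithmetic means gives
\[
M(\Delta-1+\rho)\ge\frac{\rho\omega}2\Big[2-2\rho\omega-(1-\omega)(1+\rho^2)-\rho(1-\rho)(1+\omega^2)\Big].
\]
The bracket is concave in $\omega$. It equals $1-\rho$ at $\omega=0$ and $2(1-\rho)^2$ at $\omega=1$. So $\Delta\ge1-\rho$.
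\end{proof}

\noindent
The constraint maps in our lower bounds have the following form.

\begin{lem}\label{lem:set}
Let $n_0,n_1,\dots\in H$ be pairwise orthogonal, each of norm one or zero, and let $\chi_0,\chi_1,\dots$ be orthonormal. Suppose that $X\in H$, $|\lambda'|\le\lambda$ and $\ip{n_{j+1}}X=\lambda'\ip{\chi_j}X$ for all $j\ge0$. Put
\[
c(x):=\ip{n_0}Xn_0+\lambda'\sum_{j\ge0}\ip{\chi_j}xn_{j+1},\qquad K(x):=c(x)+\{n_0,n_1,\dots\}^\perp .
\]
Then $c$ is $\lambda$-Lipschitz continuous, \eqref{lam} holds, and
\begin{equation}\label{Pform}
P_{K(x)}(z)=c(x)+z-\sum_{j\ge0}\ip{n_j}zn_j .
\end{equation}
If $\A(X)$ lies in the closed span of the $n_j$, then $X$ solves QVI \eqref{QVI}.
\end{lem}

\begin{proof}
Formula \eqref{Pform} is the projection onto an affine subspace. Bessel's inequality gives the Lipschitz bound, and with it \eqref{lam}. The hypothesis on $X$ shows that $X-c(X)$ is orthogonal to every $n_j$, so $X\in K(X)$. Finally, $\A(X)$ is orthogonal to $K(X)-X$.
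\end{proof}

\begin{dfn}\label{def:method}
A \emph{deterministic method} knows $\mu,L,\lambda$ and a starting point $x_0$. It learns about the problem only through \emph{evaluations} $x\mapsto\A(x)$ and \emph{projections} $(x,z)\mapsto P_{K(x)}(z)$. Each query, and the output $\hat x$, may be an arbitrary function of the earlier answers. The \emph{worst-case error} of the method is the least $\varepsilon\in[0,\infty]$ such that $\|\hat x-x_*\|\le\varepsilon\|x_0-x_*\|$ for every $\A$ of the case considered and every $K$ satisfying \eqref{lam}.
\begin{itemize}
\item $\E_k$ is the infimum of the worst-case errors of methods that use at most $k$ projections and a bounded number of evaluations, the bound being arbitrary.
\item $\widehat\E_k$ is the same infimum over methods that consist of $k$ rounds, each being one evaluation followed by one projection.
\end{itemize}
\end{dfn}

\noindent
Clearly $\E_k\le\widehat\E_k$. The iterates are not required to lie in the span of earlier answers.

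\section{Main Results}\label{sec:main}
\noindent
We first treat the general case, and then turn to the gradient case. The following assumption is in force in the whole section.

\begin{asm}\label{asm1}
We have $0<\mu<L$, and \eqref{lam} holds with $0<\lambda<\lambda_*$. The numbers $\omega,b,r_*,\gamma_*,\sigma,\Lambda$ are those of Lemma \ref{lem:rate}.
\end{asm}

\noindent
The algorithms apply to problems with $\lambda=0$ or $\mu=L$ after a slight increase of $\lambda$ or $L$.

\begin{algorithm}[H]
\caption{Over-Relaxed Gradient Projection Algorithm}\label{alg1}
\begin{algorithmic}[1]
\State Fix $\eta\in(0,1]$, an integer $m\ge\log_2(24/\eta^3)$ and $x_0\in H$. Put $z_0=x_0+\sigma\A(x_0)$ and $k=0$.
\State With $y_{k,0}=x_k$, compute
\[
\left\{\begin{array}{l}
z_{k+1}=z_k+\frac{1+\omega}{1+\eta}\big(P_{K(x_k)}(x_k-\gamma_*\A(x_k))-x_k\big),\\[1mm]
y_{k,i+1}=\frac12\big(y_{k,i}+z_{k+1}-\sigma\A(y_{k,i})\big),\quad i=0,\dots,m-1,\\[1mm]
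x_{k+1}=y_{k,m}.
\end{array}\right.
\]
\State Increase $k$ by one and repeat Step 2.
\end{algorithmic}
\end{algorithm}

\begin{rem}
An iteration costs one projection and $m$ evaluations. The limit $\eta\to0$ is a Peaceman--Rachford iteration \cite{LM} with two step sizes $\sigma<\gamma_*$, in which the set is frozen at $x_k$. The gap between the step sizes absorbs the motion of the set. Sharp Peaceman--Rachford rates for monotone and convex problems can be found in \cite{G,BR}. Updating $z_k$ from an inexact resolvent is an idea of Solodov and Svaiter \cite{SS}; a correction of this kind removes a logarithmic factor for weak Minty problems in \cite{PMC}.
\end{rem}

\begin{thm}\label{th1}
In the general case, the sequence generated by Algorithm \ref{alg1} satisfies
\[
\|x_k-x_*\|\le(2+\eta)\,r_\eta^{k/2}\,\|x_0-x_*\|,\qquad\text{where }\ r_\eta:=1-\frac{1-\rho_*^2}{(1+\eta)^2}.
\]
\end{thm}

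\begin{proof}
Put $\tilde z_k=x_k+\sigma\A(x_k)$ and $z_*=x_*+\sigma\A(x_*)$, and let
\[
\zeta_k=\tilde z_k-z_*,\quad\varepsilon_k=z_k-\tilde z_k,\quad s_k=z_{k+1}-z_k,\quad d_{k+1}=s_k+\varepsilon_k,\quad d_0=0.
\]
We first estimate $\varepsilon_k$. The residual $\xi_i=z_{k+1}-y_{k,i}-\sigma\A(y_{k,i})$ satisfies $y_{k,i+1}-y_{k,i}=\xi_i/2$ and
\[
\xi_{i+1}=(y_{k,i+1}-y_{k,i})-\sigma\big(\A(y_{k,i+1})-\A(y_{k,i})\big).
\]
Since $\A$ is monotone and $\sigma L=\omega b<1$, we get $\|\xi_{i+1}\|^2\le\frac12\|\xi_i\|^2$. As $\xi_0=d_{k+1}$, $\xi_m=\varepsilon_{k+1}$ and $\varepsilon_0=0$, it follows that
\begin{equation}\label{inner}
\|\varepsilon_k\|^2\le\frac{\eta^3}{24}\|d_k\|^2\quad\text{for all }k\ge0.
\end{equation}
Because $\sigma=\omega\gamma_*$, we have
\[
\tilde z_k+(1+\eta)s_k=R_\omega(x_k,x_k-\gamma_*\A(x_k)),\qquad z_*=R_\omega(x_*,x_*-\gamma_*\A(x_*)).
\]
Lemma \ref{lem:proj}(ii), Lemma \ref{lem:rate}(ii) and \eqref{sector} give $\|\zeta_k+(1+\eta)s_k\|^2\le r_*\|\zeta_k\|^2$, that is,
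\[
2\ip{\zeta_k}{s_k}\le-\frac{1-r_*}{1+\eta}\|\zeta_k\|^2-(1+\eta)\|s_k\|^2 .
\]
Let $E_k=\|z_k-z_*\|^2+\frac\eta2\|d_k\|^2$. Using $z_k-z_*=\zeta_k+\varepsilon_k$, we obtain
\begin{align*}
E_{k+1}&=\|z_k-z_*\|^2+2\ip{\zeta_k+\varepsilon_k}{s_k}+\|s_k\|^2+\tfrac\eta2\|s_k+\varepsilon_k\|^2\\
&\le\|z_k-z_*\|^2-\tfrac{1-r_*}{1+\eta}\|\zeta_k\|^2-\tfrac\eta2\|s_k\|^2+(2+\eta)\ip{\varepsilon_k}{s_k}+\tfrac\eta2\|\varepsilon_k\|^2\\
&\le\|z_k-z_*\|^2-\tfrac{1-r_*}{1+\eta}\|\zeta_k\|^2+\tfrac5\eta\|\varepsilon_k\|^2 .
\end{align*}
In the last step we maximized over $s_k$ and used $\frac2\eta+2+\eta\le\frac5\eta$. By Young's inequality, $\|\zeta_k\|^2\ge\frac1{1+\eta}\|z_k-z_*\|^2-\frac1\eta\|\varepsilon_k\|^2$. Together with \eqref{inner} and $r_\eta\ge\frac{\eta}{1+\eta}\ge\frac\eta2$, this yields
\[
E_{k+1}\le r_\eta\|z_k-z_*\|^2+\tfrac6\eta\|\varepsilon_k\|^2\le r_\eta\|z_k-z_*\|^2+\tfrac{\eta^2}4\|d_k\|^2\le r_\eta E_k .
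\]
Finally, $\sqrt{E_0}\le2\|x_0-x_*\|$. By monotonicity of $\A$ and \eqref{inner},
\[
\|x_k-x_*\|\le\|\zeta_k\|\le\|z_k-z_*\|+\|\varepsilon_k\|\le(1+\eta/2)\sqrt{E_k}.\qedhere
\]
\end{proof}

\noindent
We now show that no method has a better rate. The adaptive choice of basis in the proof is the resisting oracle technique of Nemirovsky and Yudin \cite{NY}.

\begin{thm}\label{th2}
Let $H$ be infinite-dimensional. In both cases, $\E_k\ge\rho_*^k$ for every $k\ge0$. In the general case,
\[
\rho_*^k\le\E_k\le2\rho_*^k\quad\text{for every }k\ge0.
\]
\end{thm}

\begin{proof}
The upper bound follows from Theorem \ref{th1} as $\eta\to0$. For the lower bound, we may assume after a translation that $x_0=0$. To each orthonormal sequence $p_0,p_0',p_1,p_1',\dots$ in $H$ we attach a problem. Define the unit vectors
\[
\chi_j=\frac{p_j-\rho_*\omega^{3/2}p_j'}{\sqrt{1+r_*\omega^3}},\quad
\psi_j=\frac{p_j+\rho_*\omega^{1/2}p_j'}{\sqrt{1+r_*\omega}},\quad
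n_0=p_0,\quad n_{j+1}=\frac{\omega^{1/2}p_j'+p_{j+1}}{\sqrt{1+\omega}} .
\]
By Lemma \ref{lem:rate}(i), $\ip{\chi_j}{\psi_j}=\lambda_*$.

We define a linear operator $\A$ with $\A(\chi_j)=L_*\psi_j$. It equals $\mu I$ on the orthogonal complement of the sequence, and it acts on each plane $\operatorname{span}\{p_j,p_j'\}$ by the same $2\times2$ matrix. In the general case, this matrix is $L$ times the rotation taking $\chi_j$ to $\psi_j$, whose angle has cosine $\mu/L$. In the gradient case, note that $\operatorname{diag}(\mu,L)$ maps the unit vector $(\sqrt L,\sqrt\mu)/\sqrt{L+\mu}$ to $L_*$ times the unit vector $(\sqrt\mu,\sqrt L)/\sqrt{L+\mu}$. These unit vectors have inner product $\lambda_*$, so an orthogonal conjugate of $\operatorname{diag}(\mu,L)$ has the required property. Either way, $\A$ belongs to the case considered.

Let $X=\sum_{j\ge0}\rho_*^j\chi_j$. By Lemma \ref{lem:rate}(i),
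\[
\ip{n_{j+1}}X=\frac{\rho_*^{j+1}(1-\omega^2)}{\sqrt{(1+\omega)(1+r_*\omega^3)}}=\lambda\rho_*^j=\lambda\ip{\chi_j}X .
\]
Moreover,
\[
\A(X)=L_*\sum_{j\ge0}\rho_*^j\psi_j=\frac{L_*}{\sqrt{1+r_*\omega}}\Big(n_0+\sqrt{1+\omega}\sum_{j\ge1}\rho_*^jn_j\Big).
\]
Take $K$ from Lemma \ref{lem:set} with $\lambda'=\lambda$. Then $x_*=X$.

Given a method, we choose the sequence while the method runs. Each new pair $(p_j,p_j')$ is taken orthogonal to all earlier pairs and to all vectors queried so far. Suppose that $j$ projections have been answered and that the pairs with index below $j$ have been chosen.
\begin{itemize}
\item If the method asks for $\A(x)$, then all pairs with index at least $j$ will be orthogonal to $x$. The answer is therefore already determined.
\item If it asks for $P_{K(x)}(z)$, we choose the pair with index $j$. Whatever the later choices, $\ip{\chi_i}x=0$ and $\ip{n_{i+1}}z=0$ for all $i\ge j$. By \eqref{Pform}, the answer is determined by the pairs with index at most $j$.
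\end{itemize}
When the method returns $\hat x$, at most $k$ pairs have been chosen. We take the remaining pairs orthogonal to $\hat x$ as well. All answers were correct for the resulting problem, and
\[
\|\hat x-X\|^2\ge\sum_{j\ge k}\rho_*^{2j}=\rho_*^{2k}\|X\|^2 .\qedhere
\]
\end{proof}

\noindent
We turn to the gradient case and to methods with one evaluation per projection. A real quadratic form $\sum F_{ij}s_is_j$ will be evaluated at vectors $v_i$ of a Hilbert space as $\sum F_{ij}\ip{v_i}{v_j}$. Identities and inequalities between forms remain valid for vector arguments, as one sees coordinatewise. For real numbers $t_1,\dots,t_6$, consider the forms
\begin{align*}
S(e,a,d)&:=\ip{a-\mu e+d}{\,t_1(Le-a)-t_2d},\\
W(e,a,d)&:=-2\ip{a+d}{\,t_3e+t_4d}+t_5\|a+d\|^2+t_6\|e\|^2 .
\end{align*}
Let $S_0(e,a)$ and $W_0(e,a)$ be their values at $d=0$. We write $\succeq0$ for positive semidefinite and $\succ0$ for positive definite.

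\begin{asm}\label{asm2}
The number $r\in(0,1)$ is \emph{admissible}. This means that there are a quadratic form $Q(e,a)$ and numbers $t_1,\dots,t_4>0$ and $t_5,t_6\ge0$ such that
\begin{gather}
t_1\le t_2\le\frac{t_1}{1-r},\qquad\lambda^2t_3^2\le t_5t_6,\qquad Q-S_0\succ0,\label{adm1}\\
Q-S\succeq0,\qquad Q-S_0-W\succeq0,\qquad Q-S_0-W_0-\tfrac1rQ\succeq0.\label{adm2}
\end{gather}
We call $(Q,t)$ a \emph{certificate} for $r$.
\end{asm}

\noindent
For fixed $r$, these are linear matrix inequalities of order at most three, and they involve only $\mu,L,\lambda$. Put $Q_1=Q-S_0$ and $Q_2=Q_1-W_0$. There are $\alpha,\alpha'\in\R^2$ such that
\begin{equation}\label{gain}
\begin{aligned}
Q_1(e+\alpha_1d,\,a+\alpha_2d)&\le Q(e,a)-S(e,a,d),\\
Q_2(e+\alpha_1'd,\,a+\alpha_2'd)&\le Q_1(e,a)-W(e,a,d).
\end{aligned}
\end{equation}
Indeed, suppose that a form $\zeta^\top M\zeta+2d\,v^\top\zeta+\kappa d^2$ on $\R^2\times\R$ is positive semidefinite. Then $v=M\alpha$ for some $\alpha$, and $\kappa\ge\alpha^\top M\alpha$. So the form dominates $(\zeta+d\alpha)^\top M(\zeta+d\alpha)$.

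\begin{algorithm}[H]
\caption{Inertial Type Projection Algorithm for Gradient Operators}\label{alg2}
\begin{algorithmic}[1]
\State Fix a certificate for $r$ and $\alpha,\alpha'$ as in \eqref{gain}. Put $\theta=1-t_1/t_2$ and $\gamma=t_4/t_3$. Given $x_0\in H$, put $y_{-1}=z_0=x_0$, $v_0=\A(x_0)$ and $k=0$.
\State Compute
\[
\left\{\begin{array}{l}
y_k=z_k+\frac{\theta}{L-\mu}\big(L(y_{k-1}-z_k)+v_k-\A(y_{k-1})\big),\\[1mm]
d_k=\A(y_k)-v_k-\mu(y_k-z_k),\\[1mm]
(x_k,w_k)=(z_k+\alpha_1d_k,\ v_k+\alpha_2d_k),\\[1mm]
d_k'=\frac1\gamma\big(P_{K(x_k)}(x_k-\gamma w_k)-x_k\big),\\[1mm]
(z_{k+1},v_{k+1})=(x_k+\alpha_1'd_k',\ w_k+\alpha_2'd_k').
\end{array}\right.
\]
\State Increase $k$ by one and repeat Step 2.
\end{algorithmic}
\end{algorithm}

\begin{rem}\label{rem:alg2}
The pairs $(z_k,v_k)$ and $(x_k,w_k)$ estimate $(x_*,\A(x_*))$. Note that $y_0=x_0$ and $d_0=0$. Hence each iteration, including the first, is one round in the sense of Definition \ref{def:method}. The use of matrix inequalities to analyze and design first-order methods comes from \cite{LRP,SE}.
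\end{rem}

\noindent
One certificate can be written down directly.

\begin{lem}\label{lem:cert}
In the gradient case, let $Q(e,a)=r_*\|e+\sigma a\|^2$ and
\begin{gather*}
t_1=\frac{\lambda_*b(1+r_*\omega)}{\mu L},\qquad t_2=\frac{1+\sigma L}{1+\sigma\mu}\,t_1,\\
t_3=\gamma_*+\sigma,\qquad t_4=\gamma_*t_3,\qquad t_5=\gamma_*^2-\sigma^2,\qquad t_6=\Lambda .
\end{gather*}
Then $t_2>t_1>0$, $\lambda^2t_3^2=t_5t_6$, and \eqref{adm2} holds for all $r\in[r_*,1)$. If also $r\ge1-\sqrt{\mu/L}$, then $(Q,t)$ is a certificate for $r$, and \eqref{gain} holds with $\alpha=(-\sigma,1)/(1+\sigma\mu)$ and $\alpha'=(\gamma_*,1)$.
\end{lem}

\begin{proof}
The first two claims follow from $L>\mu$ and $\sigma=\omega\gamma_*$. By Lemma \ref{lem:rate}(ii) and \eqref{PhiG},
\[
Q_1(e,a)=\|e-\gamma_*a\|^2+\Lambda\|e\|^2,
\]
so $Q_1\succ0$. The substitution $(e,a)\mapsto(e+\alpha_1d,a+\alpha_2d)$ leaves $Q$ unchanged and turns $S_0$ into $S$. Hence $Q-S=Q_1(e+\alpha_1d,a+\alpha_2d)\ge0$.

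Next, let $e^+=e+\gamma_*d$ and $a^+=a+d$. Then $e-\gamma_*a=e^+-\gamma_*a^+$, so
\begin{align*}
Q_1-W&=\|e^+-\gamma_*a^+\|^2+2(\gamma_*+\sigma)\ip{a^+}{e^+}-(\gamma_*^2-\sigma^2)\|a^+\|^2\\
&=\|e^++\sigma a^+\|^2 .
\end{align*}
In particular, $Q_2=Q/r_*\succeq Q/r$. This proves \eqref{adm2} and \eqref{gain}. Finally, $\sigma<1/\sqrt{\mu L}$ gives $t_1/t_2\ge\sqrt{\mu/L}$. So $t_2\le t_1/(1-r)$ whenever $r\ge1-\sqrt{\mu/L}$.
\end{proof}

\begin{thm}\label{th3}
In the gradient case, let $r$ satisfy Assumption \ref{asm2}. Then the sequence generated by Algorithm \ref{alg2} satisfies
\[
\|x_k-x_*\|\le C\,r^{k/2}\,\|x_0-x_*\|,
\]
where $C$ depends only on $\mu$, $L$ and the certificate.
\end{thm}

\begin{proof}
Let $g,u,B$ be as in Lemma \ref{lem:ZF}, with $x_*$ the solution. Put
\[
(e_k,a_k)=(z_k-x_*,\,v_k-\A(x_*)),\qquad(e_k',a_k')=(x_k-x_*,\,w_k-\A(x_*)).
\]
The first two lines of Step 2 say that
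\begin{gather*}
(L-\mu)(y_k-x_*)=(L-\mu)e_k+\theta\big(u(y_{k-1})-Le_k+a_k\big),\\
g(y_k)=a_k-\mu e_k+d_k .
\end{gather*}
Subtracting, we get $u(y_k)-\theta u(y_{k-1})=(1-\theta)(Le_k-a_k)-d_k$. By \eqref{adm1}, $0\le\theta\le r$. So Lemma \ref{lem:ZF} gives
\begin{equation}\label{Sin}
S(e_k,a_k,d_k)\ge t_2\big(B(y_k)-rB(y_{k-1})\big).
\end{equation}
The fourth line gives $-(w_k+d_k')\in N_{K(x_k)}(x_k+\gamma d_k')$. Compare this with $-\A(x_*)\in N_{K(x_*)}(x_*)$ in Lemma \ref{lem:proj}(i):
\[
\ip{a_k'+d_k'}{e_k'+\gamma d_k'}\le\lambda\|e_k'\|\,\|a_k'+d_k'\| .
\]
Since $\lambda^2t_3^2\le t_5t_6$, it follows that $W(e_k',a_k',d_k')\ge0$. By \eqref{adm2} and \eqref{gain},
\[
Q(e_{k+1},a_{k+1})\le rQ_2(e_{k+1},a_{k+1})\le rQ_1(e_k',a_k').
\]
Let $E_k=Q_1(e_k',a_k')+t_2B(y_k)$. By \eqref{gain} and \eqref{Sin},
\[
E_{k+1}\le Q(e_{k+1},a_{k+1})+rt_2B(y_k)\le rE_k .
\]
We have $\|a_0'\|\le L\|e_0'\|$ and $B(y_0)\le\ip{g(y_0)}{u(y_0)}\le\frac14(L-\mu)^2\|e_0'\|^2$. Since $Q_1\succ0$ and $B\ge0$, the claim follows.
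\end{proof}

\noindent
Define $\hat\rho\ge0$ by
\[
\hat\rho^{\,2}:=\inf\{r\in(0,1):\ r\text{ is admissible}\}.
\]
Our last theorem shows that $\hat\rho$ is optimal among all methods with one evaluation and one projection per iteration. In its proof, the failure of the matrix inequalities produces a hard problem. The operator of that problem is in the spirit of the worst-case functions of \cite{DT}.

\begin{thm}\label{th4}
Let $H$ be infinite-dimensional. In the gradient case,
\[
\widehat\E_k\ge\hat\rho^{\,k}\ \text{ for all }k,\qquad\lim_{k\to\infty}\widehat\E_k^{\,1/k}=\hat\rho,\qquad\rho_*\le\hat\rho\le1-\tfrac14(\lambda_*-\lambda).
\]
If $\lambda\ge\frac34\lambda_*$, then $\hat\rho=\rho_*$, and Algorithm \ref{alg2} with the certificate of Lemma \ref{lem:cert} attains this rate. In that range, $\rho_*^k\le\E_k\le\widehat\E_k\le C\rho_*^k$ with $C=C(\mu,L,\lambda)$.
\end{thm}

\begin{proof}
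By Theorem \ref{th3} and Remark \ref{rem:alg2}, $\widehat\E_{k+1}\le Cr^{k/2}$ for every admissible $r$. Hence $\limsup_k\widehat\E_k^{\,1/k}\le\hat\rho$, and Theorem \ref{th2} gives $\hat\rho\ge\rho_*$. Let $\Delta=\lambda_*-\lambda$ and note that $\sqrt{\mu/L}\ge\lambda_*/2$. By Lemmas \ref{lem:cert} and \ref{lem:rate}(iii),
\[
\hat\rho^{\,2}\le\max\{r_*,\,1-\sqrt{\mu/L}\}\le1-\Delta/2\le(1-\Delta/4)^2 .
\]
If $\lambda\ge\frac34\lambda_*$, then $r_*\ge1-2\Delta\ge1-\lambda_*/2\ge1-\sqrt{\mu/L}$. So $r_*$ itself is admissible, which proves the claims for this range.

It remains to show that $\widehat\E_k\ge\hat\rho^{\,k}$. If $\hat\rho=\rho_*$, this is Theorem \ref{th2}. Otherwise, fix $r\in[r_*,\hat\rho^{\,2})$ and put $\rho=\sqrt r$. Then $r$ is not admissible, and it suffices to prove that $\widehat\E_k\ge\rho^k$.

\medskip\noindent
\emph{Step 1: separation.} Let $\mathcal C$ be the convex cone of all $(Q,t)$ with
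\[
0\le(1-r)t_2\le t_1,\qquad t_5,t_6\ge0,\qquad\lambda^2t_3^2\le t_5t_6 .
\]
No sign is imposed on $Q$, $t_3$ or $t_4$. We claim that no element of $\mathcal C$ makes all three forms in \eqref{adm2} positive definite.

Suppose that one does. The coefficients of $d^2$ give $t_2>0$ and $2t_4>t_5$, so $t_1,t_4>0$. Setting $d=0$ in the first form gives $Q-S_0\succ0$. Since $S_0(1,\mu)=0$, we get $Q(1,\mu)>0$. The third form then gives $W_0(1,\mu)<0$, so $t_3>0$. If $t_2\ge t_1$, we have a certificate for $r$. If $t_2<t_1$, we add the positive multiple of the data of Lemma \ref{lem:cert} that makes $t_1=t_2$, and again we have a certificate. This contradiction proves the claim.

The three forms depend linearly on $(Q,t)$. We separate the image of $\mathcal C$ from the open convex cone of positive definite triples. This gives positive semidefinite matrices $V_1,V_2,V_3$ of orders $3,3,2$, not all zero, such that in the trace inner product
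\[
\ip{V_1}{Q-S}+\ip{V_2}{Q-S_0-W}+\ip{V_3}{(1-\tfrac1r)Q-S_0-W_0}\le0\quad\text{on }\mathcal C.
\]
Since $Q$ is arbitrary, $V_3=\frac r{1-r}(V_1^0+V_2^0)$, where $V_i^0$ is the leading $2\times2$ block of $V_i$. For $i=1,2$, write $V_i$ as the Gram matrix of vectors $e_i,a_i,d_i\in\R^3$. In the space of square-summable sequences of blocks from $\R^3$, numbered $0,1,2,\dots$, put
\begin{align*}
X&=(e_1,e_2,\rho e_1,\rho e_2,\rho^2e_1,\rho^2e_2,\dots),&D&=(d_1,0,0,\dots),\\
Y&=(a_1,a_2,\rho a_1,\rho a_2,\rho^2a_1,\rho^2a_2,\dots),&D'&=(0,d_2,0,\dots).
\end{align*}
Let $X',Y'$ be $X,Y$ with block $0$ replaced by zero. The separating inequality becomes
\[
S(X,Y,D)+W(X',Y',D')\ge0\quad\text{on }\mathcal C .
\]
Put $G=Y-\mu X$, $U=LX-Y$ and $Z=Y'+D'$. The choices $(t_1,t_2)=(1,0)$ and $(1-r,1)$, with the other $t_i$ zero, give
\begin{equation}\label{dualF}
\ip{G+D}U\ge0,\qquad(1-r)\ip{G+D}U\ge\ip{G+D}D .
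\end{equation}
Likewise, the choices $t_4=\pm1$, and $(t_3,t_5,t_6)=(\pm1,\lambda s,\lambda/s)$ with $s>0$, give
\begin{equation}\label{dualK}
\ip Z{D'}=0,\qquad|\ip Z{X'}|\le\lambda\|Z\|\,\|X'\| .
\end{equation}

We check that $X\ne0$, and hence $X'\neq0$. By \eqref{dualF}, $\ip{G+D}{U-D}\ge0$. If $X=0$, this reads $-\|Y+D\|^2\ge0$. Then $Y=-D$ has finite support, so $Y=D=0$, and \eqref{dualK} gives $D'=0$. All $V_i$ would then vanish, which is excluded.

From now on we embed the sequence space isometrically in $H$. The embedding will be chosen in Step 4. Let $J$ be $\rho$ times the shift by two blocks to the right. For $F\in\{X,Y,G,U\}$, the vector $J^jF$ is $F$ with its first $2j$ blocks erased. Hence, for every sequence $F'$,
\begin{equation}\label{self}
\ip F{J^jF'}=r^j\ip F{F'} .
\end{equation}

\medskip\noindent
\emph{Step 2: the operator.} Let $g_j=G-J^j(G+D)$, which is supported in blocks $0,\dots,2j$. Let $\Omega$ be the closed convex hull of $g_0,g_1,\dots$, and define
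\[
\A(x)=\mu x+P_\Omega\big((L-\mu)x-U\big),\qquad x\in H.
\]
The map $P_\Omega$ is nonexpansive and is the gradient of the convex function $\frac12\|\cdot\|^2-\frac12\operatorname{dist}(\cdot,\Omega)^2$. So $\A$ belongs to the gradient case. Since $(L-\mu)X-U=G=\lim_jg_j\in\Omega$, we have $\A(X)=Y$.

Let $x$ be orthogonal to all blocks with index at least $2j$. Put $v=(L-\mu)x-U$, and let $p$ be the projection of $v$ onto the convex hull of $g_0,\dots,g_j$. The part of $p$ in the blocks with index at least $2j$ is $-sJ^jD$ for some $s\in[0,1]$. For $i>j$, the vector $g_i-g_j=J^j(G+D)-J^i(G+D)$ is supported in these blocks. By \eqref{self} and \eqref{dualF},
\begin{align*}
\ip{v-p}{g_i-g_j}&=-(r^j-r^i)\ip U{G+D}+sr^j\ip D{G+D}\\
&\le-r^j(1-s)(1-r)\ip U{G+D}\le0 .
\end{align*}
Also $\ip{v-p}{g_i-p}\le0$ for $i\le j$. Hence this inequality holds for all $i$, and $p=P_\Omega(v)$. Thus $\A(x)$ is determined by $x$ and the embedding of blocks $0,\dots,2j$.

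\medskip\noindent
\emph{Step 3: the sets.} For $j\ge0$, put
\begin{gather*}
\tilde n_0=Y-Z=(a_1,-d_2,0,\dots),\\
\tilde n_{j+1}=J^j(Z-JZ)=J^j(0,\,a_2+d_2,\,\rho a_1,\,-\rho d_2,\,0,\dots),\\
\tilde\chi_j=J^j(X'-JX')=J^j(0,\,e_2,\,\rho e_1,\,0,\dots).
\end{gather*}
The $\tilde\chi_j$ are nonzero and have disjoint supports. The $\tilde n_j$ are pairwise orthogonal, because $\ip{a_2+d_2}{d_2}=0$ by \eqref{dualK}. We have $\sum_{j\ge1}\tilde n_j=Z$ and $\sum_{j\ge0}\tilde\chi_j=X'$. With \eqref{self}, this gives
\begin{gather*}
\|\tilde n_{j+1}\|^2=r^j(1-r)\|Z\|^2,\qquad\ip{\tilde n_{j+1}}X=r^j(1-r)\ip Z{X'},\\
\|\tilde\chi_j\|^2=\ip{\tilde\chi_j}X=r^j(1-r)\|X'\|^2 .
\end{gather*}
Let $n_j$ and $\chi_j$ be the normalized vectors, where a zero vector is left unchanged. Put $\lambda'=\ip Z{X'}/(\|Z\|\|X'\|)$, or $\lambda'=0$ if $Z=0$. Then $|\lambda'|\le\lambda$ by \eqref{dualK}, and $\ip{n_{j+1}}X=\lambda'\ip{\chi_j}X$. Take $K$ from Lemma \ref{lem:set}. Since $\A(X)=Y=\sum_{j\ge0}\tilde n_j$, the solution is $x_*=X$.

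Let $x$ and $z$ be orthogonal to all blocks with index at least $2j+1$. Then $\ip{\chi_i}x=\ip{n_{i+1}}z=0$ for $i\ge j$. By \eqref{Pform}, $P_{K(x)}(z)$ is determined by $x$, $z$ and the embedding of blocks $0,\dots,2j+1$.

\medskip\noindent
\emph{Step 4: the embedding.} Take a method with $k$ rounds, numbered $0,\dots,k-1$, and assume again that $x_0=0$. In round $j$, we embed block $2j$ once the evaluation has been requested, and block $2j+1$ once the projection has been requested. Each block is placed orthogonally to the earlier blocks and to all vectors queried so far. By Steps 2 and 3, every answer is independent of the later choices. We place the blocks with index at least $2k$ orthogonally to the output $\hat x$ as well. Then $\|\hat x-X\|\ge\|J^kX\|=\rho^k\|X\|$.
\end{proof}

\noindent
We finally consider moving sets $K(x)=c(x)+K$, with $K$ nonempty, closed and convex and $c$ a $\lambda$-Lipschitz continuous map. Here $P_{K(x)}(z)=z-(I-P_K)(z-c(x))$. Since $I-P_K$ is nonexpansive, \eqref{lam} holds, as observed in \cite{NS}. The maps of Lemma \ref{lem:set} are of this type, so we obtain the following result.

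\begin{cor}
Theorems \ref{th1} and \ref{th3} apply to moving sets. Theorems \ref{th2} and \ref{th4} remain true if the worst case is taken only over moving sets, or only over those for which $K$ is a closed subspace and $c$ is affine.
\end{cor}

\begin{rem}$\,$\\
(a) In the general case, $\rho_*<q<\beta$ for every step size $\gamma$ in \eqref{beta}. The difference is large for ill-conditioned problems: $1-\beta<1-q\le\mu^2/L^2$, while $1-\rho_*\ge\frac45(\mu/L-\lambda)$.\\[1mm]
(b) Lemma \ref{lem:ex} also extends the range of \eqref{YJS} itself. As shown in \cite{YJS}, $y_k=(1-\theta_k)x_k+\theta_kz_k$. For $\gamma=\lambda_*/L_*$ we have $\|x_{k+1}-x_*\|\le q\|y_k-x_*\|$. By convexity of $\|\cdot\|^2$, each iteration multiplies $\|x_k-x_*\|^2+\|z_k-x_*\|^2$ by at most $1-(1-q^2)\min\{\theta_k,1-\theta_k\}$. So \eqref{YJS} converges linearly for every $\lambda<\lambda_*$.\\[1mm]
(c) The rates $\hat\rho$ and $\rho_*$ differ for small $\lambda$. The lower bound of \cite{DT}, applied with $K(x)\equiv H$, gives $\hat\rho\ge1-\sqrt{\mu/L}$. Taking $b=1$ and $\omega=1-\lambda$ in \eqref{rho} shows that, in the gradient case, $\limsup_{\lambda\to0}\rho_*\le(\sqrt L-\sqrt\mu)/(\sqrt L+\sqrt\mu)$, which is smaller.
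\end{rem}

\section{Numerical Examples}\label{sec:num}
\noindent
We compare the guaranteed rates in the general case. The figures are values of the formulas above, and not the results of experiments.

Lemma \ref{lem:rate}(i) can be read backwards. Given $\rho,\omega\in(0,1)$, define $\lambda_*$ and $\lambda$ by its two formulas, with $\rho$ in place of $\rho_*$. The proof of part (iii) shows that $\lambda<\lambda_*$. The quotient in \eqref{rho} equals $\rho^2$ at this $\omega$ and $b^2=(1+\rho^2\omega)/(1+\rho^2\omega^3)$, so $\rho_*\le\rho$. The construction in Theorem \ref{th2} uses only the two formulas, so $\rho^k\le\E_k\le2\rho_*^k$ for all $k$. Hence $\rho_*=\rho$. Table \ref{tab} was obtained in this way.

\begin{table}[H]
\centering
\caption{The factor $\beta$ in \eqref{beta} at its best step size, the factor $q$ of Lemma \ref{lem:ex}, and the optimal rate $\rho_*$}\label{tab}
\begin{tabular}{cccccc}
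\toprule
$\mu/L$ & $\lambda$ & $\omega$ & $\beta$ & $q$ & $\rho_*$\\
\midrule
0.8704 & 0.3015 & 0.50 & 0.794 & 0.57735 & 0.50\\
0.3154 & 0.2030 & 0.80 & 1.152 & 0.97043 & 0.90\\
0.0201 & 0.0100 & 0.99 & 1.010 & 0.99985 & 0.99\\
\bottomrule
\end{tabular}
\end{table}

\noindent
In the last two rows $\beta>1$, so \cite[Theorem 3.3]{YJS} does not apply. In the last row, $q^k$ reaches $10^{-6}$ after about $91{,}000$ projections, and $\rho_*^k$ does so after about $1{,}400$.

\section{Conclusion}\label{sec:end}
\noindent
The best linear rate per projection for strongly monotone and Lipschitz continuous quasi-variational inequalities is the number $\rho_*$ in \eqref{rho}, for all $0<\lambda<\mu/L$. For gradient operators, the best rate with one evaluation and one projection per iteration is $\hat\rho$, for all $0<\lambda<2\sqrt{\mu L}/(L+\mu)$. In the upper quarter of that interval, an inertial type algorithm attains this rate, and additional evaluations cannot improve it. We have not determined the exact rate for general operators when only one evaluation per projection is allowed, and we have no formula like \eqref{rho} for $\hat\rho$ when $\lambda$ is small. Our lower bounds do not address randomized methods or spaces of fixed finite dimension.

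\end{document}
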